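\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\al}{\alpha}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}
\newcommand{\La}{\Lambda}

\begin{document}

\title{The Exact Worst-Case Rate and Stability Threshold of\\
Block Asynchronous Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karandikar and Vidyasagar analyze Block Asynchronous Stochastic
Approximation (BASA) for an $\ell_\infty$-contraction. In their model the
choice of coordinates may depend on the past, and the noise may grow with
time and with the running maximum of the iterations. We determine how far
their conclusions can be improved. Let $\g$ be the contraction factor and
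$H=1/(1-\g)$. Let the step size $\beta_t$ be a multiple of $t^{-(1-\phi)}$,
let the noise have variance $M_t^2$ and enough moments, and put
$\rho_t=M_t(\phi\beta_t\ln t)^{1/2}$. Suppose that no coordinate needs more
than $t^{A\phi+o(1)}/\beta_t$ steps to collect a total step size of one,
where $0\le A\le1$. We show that the largest possible upper and lower limits
of the error divided by $\rho_t$ are exactly
\[
\sqrt{(1-A)H+AH^2}\qquad\mbox{and}\qquad\sqrt A\,H .
\]
Markovian updating has $A=0$, whereas the existence of limiting update
frequencies gives only $A=1$. Both constants are attained by $Q$-learning
with one state and two actions. For deterministic schedules the upper limit
never exceeds $\sqrt H$. The first constant also gives the exact threshold
for boundedness when the noise scales with the running maximum. Finally, we
find the exact worst-case exponent when the noise has only two moments.
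\end{abstract}

\section{Introduction}

\subsection{Background}

Stochastic Approximation (SA), which goes back to Robbins and Monro
\cite{RM}, solves an equation by averaging noisy measurements with
decreasing weights. In Reinforcement Learning the equation is usually a fixed
point equation for an $\ell_\infty$-contraction, and only some coordinates
are measured at each step. The convergence of such asynchronous schemes was
established in \cite{Tsi,Borkar}.

Karandikar and Vidyasagar \cite{KV} treat a general version, called BASA.
They prove boundedness and convergence under summability conditions
\cite[Theorems 4.5 and 4.10]{KV}. They also estimate the almost sure rate
\cite[Theorems 4.11 and 4.12]{KV}, and for this they ask only that each
coordinate have a limiting update frequency. This is their Assumption (U2).
It places Bernoulli updating, Markovian updating, and schedules that react to
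the data on the same footing. In this paper we find the best conclusions that
such hypotheses allow. It turns out that these schedules behave quite
differently from one another.

\subsection{Problem Formulation}

Throughout, $\nm{\cdot}$ is the $\ell_\infty$-norm on $\R^d$, $\{\F_t\}$ is a
filtration, and $E_t$ denotes $E(\cdot|\F_t)$. The BASA recursion is
\begin{equation}\label{basa}
\theta_{t+1,i}=(1-\al_{t,i})\theta_{t,i}
+\al_{t,i}(\eta_{t,i}+\xi_{t+1,i}),\qquad i\in[d],
\end{equation}
where $\theta_t,\eta_t,\xi_t$ and $\al_t\in[0,1]^d$ are $\F_t$-measurable.
Coordinate $i$ is updated at time $t$ if $\al_{t,i}>0$, and $\nu_{t,i}$
counts its updates up to time $t$. Relations between random variables are
meant almost surely.

\textbf{Measurement Function:} We assume the following.
\begin{enumerate}
\item[(F)] There are $\pi^*\in\R^d$, $\g\in(0,1)$ and an integer
$\Delta\ge1$ such that
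$\nm{\eta_t-\pi^*}\le\g\max_{t-\Delta<s\le t}\nm{\theta_s-\pi^*}$.
\end{enumerate}
This holds if $\eta_t=g(\theta_t)$ for a $\g$-contraction $g$ with fixed
point $\pi^*$, and it continues to hold under bounded delays. We write
$H=1/(1-\g)$, and note that $1+\g H=H$.

\textbf{Step Size Sequences:} Fix $b>0$ and $\phi\in(0,1)$, and let
$\beta_t=bt^{-(1-\phi)}$. Define the \textbf{waiting time}
\[
w_t:=\min\Big\{w:\sum_{s=t}^{t+w-1}\al_{s,i}\ge1\mbox{ for all }i\Big\}.
\]
For $A\in[0,1]$ put $a:=1-\phi+A\phi$. Our assumptions are:
\begin{enumerate}
\item[(S)] $\limsup_t\max_i\al_{t,i}/\beta_t\le1$.
\item[(G$_A$)] $w_t=o(t)$ and $w_t\le t^{a+o(1)}$.
\end{enumerate}
With a global clock, an updated coordinate uses the step $\beta_t$, so (S)
holds. With a local clock it uses $\beta_{\nu_{t,i}}$. If $\nu_{t,i}/t$ tends
to a constant $r_i>0$, then (S) holds once $b$ is multiplied by
$(\min_ir_i)^{-(1-\phi)}$. For either clock:
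\begin{itemize}
\item Bernoulli and irreducible Markovian updating satisfy (G$_0$), because
the gaps between updates are $O(\ln t)$.
\item If $\nu_{t,i}=r_it+O(t^a)$ with $r_i>0$ and $A<1$, then (G$_A$) holds.
\item Assumption (U2) with positive frequencies implies (G$_1$).
\end{itemize}

\textbf{Error Vector:} Call a positive deterministic sequence $\{M_t\}$
\textbf{regular} if $M_s/M_t\to1$ whenever $t\to\infty$ and $s/t\to1$.
Products of powers of $t$ and of $\ln t$ are regular. Fix a regular sequence
$\{M_t\}$ and a positive nondecreasing adapted process $\{\La_t\}$. Define
\begin{equation}
\rho_t:=M_t\sqrt{\phi\beta_t\ln t},\qquad C_A:=\sqrt{(1-A)H+AH^2}.
\end{equation}
With $\tilde\xi_{t+1}=\xi_{t+1}-E_t\xi_{t+1}$, we assume for each $i$:
\begin{enumerate}
\item[(N1)] $|E_t\xi_{t+1,i}|\le\mu_t\La_t$, where $\mu_t=o(\rho_t)$.
\item[(N2)] $E_t\tilde\xi_{t+1,i}^2\le M_t^2\La_t^2$.
\item[(N3)] $E_t|\tilde\xi_{t+1,i}|^p\le K_0(M_t\La_t)^p$ for some constants
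$K_0$ and $p>2/(1-\phi)$.
\end{enumerate}
Two choices of $\La_t$ are of interest. One is $\La_t\equiv1$. The other is
the running maximum used in \cite{Tsi,KV}, namely
\begin{equation}\label{runmax}
\La_t=\big(1+\max_{s\le t}\nm{\theta_s}^2\big)^{1/2}.
\end{equation}

\subsection{Contributions of the Paper}

We prove that $\nm{\theta_t-\pi^*}/(\rho_t\La_t)$ has upper limit at most
$C_A$ and lower limit at most $\sqrt A\,H$. For every $d\ge2$, $\g$, $\phi$
and $A$, and for either clock, we construct one example that attains both
bounds. For $A=1$ the construction makes the ratio \emph{converge} to $H$,
and it does so for every Bellman operator without self-transitions. To exceed
the classical constant $\sqrt H$, a schedule must both have long waiting
times and depend on the data.

The mechanism can be described informally. A coordinate that runs while the
others wait sees about $t^{A\phi}$ independent fluctuations. The best of them
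has size $\sqrt A\,\rho_t$, and the schedule can freeze the coordinate at
that moment. The next coordinate inherits a fraction $\g$ of this error, and
is frozen at a favorable moment in its turn. Hence the error settles at
$y\rho_t$, where $y=\g y+\sqrt A$. Rare excursions from this level reach
$(H+\g y^2)^{1/2}\rho_t=C_A\rho_t$. The upper bound shows that no other use
of the data does more harm.

There are two consequences for \cite{KV}. First, under \eqref{runmax} and
(N3), its condition $\sum_t\beta_t^2M_t^2<\infty$ for boundedness can be
relaxed to $\limsup_t\rho_t<1/C_A$, and boundedness can fail at equality.
Second, without (N3), and with $M_t=t^\delta$ and unbiased noise, the
worst-case squared error under (U2) is $t^{-(1-2\phi-2\delta)+o(1)}$. It can
have this size at all large times.

\subsection{Scope and Organization of the Paper}

Section \ref{sec:upper} reviews earlier work and proves the upper bounds.
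Section \ref{sec:lower} constructs the extremal update process. Section
\ref{sec:cons} treats boundedness and the case of two moments. The proofs use
only standard facts about martingales and Gaussian variables.

\section{Upper Bounds on the Rate of Convergence}\label{sec:upper}

\subsection{Historical Review}

For synchronous SA with a smooth mean field, Pelletier \cite{Pel} proved a
law of the iterated logarithm with the normalization
$(\beta_t\ln\sum_{s\le t}\beta_s)^{1/2}$. For the scalar map
$g(\theta)=\g\theta$ its constant is $\sqrt H$ in our units. Almost sure
rates for $Q$-learning begin with \cite{Sze}. Recent rates for contractive SA
driven by a Markov chain are in \cite{LXZ}. Finite-time bounds that display
the dependence on $H$ are given in \cite{Wai} for synchronous updating, in
\cite{EM} under a bound on the covering time, and in \cite{QW} under a
condition of sufficient exploration. The interplay between moments and step
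sizes is studied in \cite{Ngu}. A lower bound caused by a single large
observation appears in \cite{LLZ}.

It is well known that sampling and stopping rules which depend on the data
bias a sample mean \cite{SRR}, and that the maximum in $Q$-learning causes
overestimation \cite{TS}. Our example feeds a bias of the first kind back
through the contraction. We are not aware of earlier work that finds the
worst-case constant over such schedules, or a sharp threshold for noise of
the form \eqref{runmax}.

Three devices below are borrowed. Rescaling by $\La_t$, and contraction over
successive rounds of updates, come from \cite{Tsi,KV}. The supermartingale in
Lemma \ref{ladder} depends on the process and on its running maximum, in the
manner of Az\'ema and Yor \cite{AY}.

\subsection{Convergence Theorem}

\begin{theorem}\label{upper}
Suppose (F), (S), (G$_A$) and (N1)--(N3) hold, and let
$e_t=\nm{\theta_t-\pi^*}/(\rho_t\La_t)$. Then, almost surely:
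\begin{enumerate}
\item $\limsup_te_t\le C_A$.
\item $\liminf_te_t\le\sqrt A\,H$.
\item If the step sizes $\al_{t,i}$ are deterministic, then
$\limsup_te_t\le\sqrt H$.
\end{enumerate}
\end{theorem}

The proof needs some preparation and four lemmas. In all proofs we translate
the coordinates so that $\pi^*=0$.

\textbf{Blocks:} If $\limsup_tY_t\le0$ almost surely, then $Y_t$ is
eventually below some deterministic null sequence. To see this, choose
$t_j\uparrow\infty$ with $P(\sup_{t\ge t_j}Y_t>1/j)\le2^{-j}$ and apply the
Borel--Cantelli lemma. Hence there are deterministic sequences
$\bar\beta_t\sim\beta_t$ and $W_t$ such that, for all large $t$,
$\al_{t,i}\le\bar\beta_t$ and $w_t\le W_t$. By enlarging $W_t$ we may take it
to be nondecreasing, with $W_t=o(t)$ and $W_t=t^{a+o(1)}$.

Let $L_t\to\infty$ so slowly that $L_tW_{2t}$ is still $o(t)$ and
$t^{a+o(1)}$. Put $n_{k+1}=n_k+\lceil L_{n_k}W_{2n_k}\rceil$. Then
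$n_{k+1}/n_k\to1$, and comparison with $\sum_tt^{-c-a+o(1)}$ shows that
\begin{equation}\label{sum}
\sum_kn_k^{-c}<\infty\qquad\mbox{whenever }c>1-a=(1-A)\phi.
\end{equation}

\textbf{Truncation:} Fix $\kappa$ with $1/p<\kappa<(1-\phi)/2$. Let
$\hat\xi_{t+1,i}$ equal $\tilde\xi_{t+1,i}$ if
$|\tilde\xi_{t+1,i}|\le t^\kappa M_t\La_t$, and zero otherwise. Define
\[
\zeta_{t+1,i}=(\hat\xi_{t+1,i}-E_t\hat\xi_{t+1,i})
I_{\{\al_{t,i}\le\bar\beta_t\}}.
\]
Then
\begin{equation}\label{zeta}
E_t\zeta_{t+1,i}=0,\qquad E_t\zeta_{t+1,i}^2\le M_t^2\La_t^2,\qquad
|\zeta_{t+1,i}|\le2t^\kappa M_t\La_t.
\end{equation}
By (N3), truncation occurs with probability at most $K_0t^{-\kappa p}$, and
hence only finitely often. Also
$|E_t\hat\xi_{t+1,i}|\le K_0t^{-\kappa(p-1)}M_t\La_t$, where
$\kappa(p-1)>1/2$. Together with (N1), this gives
\begin{equation}\label{rem}
\nm{\xi_{t+1}-\zeta_{t+1}}=o(\rho_t\La_t).
\end{equation}

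\textbf{Restarting:} Fix $k$, and write $n=n_k$, $n'=n_{k+2}$. We split
$\theta_t=\theta'_t+\theta''_t$, with $\theta'_t=0$ for $t\le n$. Let $N'_t$
and $N''_t$ be the maxima of $\nm{\theta'_s}$ and $\nm{\theta''_s}$ over
$t-\Delta<s\le t$. For $t\ge n$ put
\[
\eta'_t=\frac{N'_t}{N'_t+N''_t}\,\eta_t,\qquad\eta''_t=\eta_t-\eta'_t,
\]
with $0/0=0$. By (F), $\nm{\eta'_t}\le\g N'_t$ and
$\nm{\eta''_t}\le\g N''_t$. Let $\theta'$ follow \eqref{basa} with inputs
$(\eta',\zeta)$, and let $\theta''$ follow it with inputs
$(\eta'',\xi-\zeta)$. Both processes are adapted. Define
\[
x_t=\frac{\theta'_t}{\rho_n\La_t},\qquad
Q_k=\max_{n\le t\le n'}\nm{x_t}.
\]

\begin{lemma}\label{reduce}
On the event that $\{Q_k\}$ is bounded, $\limsup_te_t\le\limsup_kQ_k$ and
$\liminf_te_t\le\liminf_kQ_k$. This remains true for any regular sequence in
place of $\rho_t$, and any $\zeta$ for which \eqref{rem} holds.
\end{lemma}

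\begin{proof}
Fix $t\in[n_{k+1},n_{k+2}]$, and let
$r=\max_{n\le s<t}\nm{\xi_{s+1}-\zeta_{s+1}}$. Put
$u_{s,i}=(|\theta''_{s,i}|-Hr)_+$ and $U_s=(N''_s-Hr)_+$. Since $1+\g H=H$,
\[
u_{s+1,i}\le(1-\al_{s,i})u_{s,i}+\al_{s,i}\g U_s,\qquad n\le s<t.
\]
Thus $U_s$ is nonincreasing on $[n,t]$, and
$U_{s+w_s+\Delta}\le(\g+(1-\g)\exp(-1))U_s$ whenever $s+w_s+\Delta\le t$.
The number of such intervals that fit into $[n_k,n_{k+1}]$ tends to infinity.
Hence $\nm{\theta''_t}\le o(1)N''_n+Hr$.

Let $X_k$ be the maximum of $e_s$ over $[n_k,n_{k+1}]$. By regularity,
\eqref{rem}, and the monotonicity of $\La_t$,
\[
X_{k+1}\le o(1)X_{k-1}+(1+o(1))Q_k+o(1).
\]
If $\{Q_k\}$ is bounded then so is $\{X_k\}$, and therefore
$X_{k+1}\le Q_k+o(1)$.
\end{proof}

The next lemma describes a single update.

\begin{lemma}\label{step}
Given $R>0$, $C\ge1$ and $\e\in(0,1)$, there are $\e_0>0$ and $K\ge1$ with
the following property. Suppose $\lambda\ge1$, $0\le\al\le\e_0$ and
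$|z|\le R$. Suppose $v$ is a random variable with $Ev=0$,
$\lambda|v|\le\e_0$ and $\lambda Ev^2\le(1-\e)\al$. Then
\[
E\exp\big(\lambda((1-\al)z+v)^2\big)\le(1-C\al)\exp(\lambda z^2)+K\al.
\]
\end{lemma}

\begin{proof}
Put $q=\lambda z^2$ and $X=\lambda v(2(1-\al)z+v)$. If $\e_0$ is small, then
$|X|\le\e$ and $X^2\le\lambda v^2(4q+1)$. Since
$\exp X\le1+X+(1+\e)X^2/2$,
\[
E\exp X\le1+\al+(1-\e^2)\al(2q+1/2)\le\exp\big(2\al+2(1-\e^2)\al q\big).
\]
Multiply by $\exp((1-\al)^2q)$ and take $\e_0\le\e^2$. The expectation in the
lemma is then at most $\exp(q+\al(2-\e^2q))$. If $\e^2q\ge2+2C$, this is at
most $(1-C\al)\exp q$, provided $C\e_0\le1/2$. Otherwise $q$ is bounded by a
constant, and $\exp(q+2\al)\le(1-C\al)\exp q+K\al$ for a suitable $K$.
\end{proof}

Because $\La_t$ is nondecreasing, for $n\le t<n'$ we have
\begin{equation}\label{xrec}
|x_{t+1,i}|\le|(1-\al_{t,i})x_{t,i}+\al_{t,i}y_{t,i}+v_{t+1,i}|,\qquad
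\nm{y_t}\le\g\max_{t-\Delta<s\le t}\nm{x_s},
\end{equation}
where $y_t=\eta'_t/(\rho_n\La_t)$ and
$v_{t+1,i}=\al_{t,i}\zeta_{t+1,i}/(\rho_n\La_t)$. For small $\e>0$ set
\[
\lambda=(1-2\e)\phi\ln n.
\]
By \eqref{zeta}, for large $n$,
\begin{equation}\label{vb}
\lambda E_tv_{t+1,i}^2\le(1-\e)\al_{t,i},\qquad
\lambda|v_{t+1,i}|=O\big(n^\kappa\sqrt{\beta_n\ln n}\big)=o(1).
\end{equation}
Thus Lemma \ref{step} applies conditionally on $\F_t$ whenever
$\al_{t,i}\le\bar\beta_t$. In the remaining case $v_{t+1,i}=0$.

Now we come to the main estimate. It uses nothing about the order in which
the coordinates are updated.

\begin{lemma}\label{ladder}
For each $R>\sqrt A\,H$, we have
$P(Q_k>R)\le n_k^{-\phi(R^2-AH^2)/H+o(1)}$.
\end{lemma}

\begin{proof}
Choose $R_0\in(\sqrt A\,H,R)$ and an integer $m$. Put $h=(R-R_0)/m$ and
$R_j=R_0+jh$. Take $m$ so large and $\e$ so small that
\begin{equation}\label{c0}
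c_0:=(1-\g)R_0-\g h>0,\qquad(1-2\e)c_0^2>A.
\end{equation}
Note that $R_j-\g R_{j+1}\ge c_0$ for all $j$. Define $\Psi_0=0$ and
\[
\Psi_{j+1}-\Psi_j=(R_j-\g R_j)^2-(R_j-\g R_{j+1})^2.
\]
Let $K$ be given by Lemma \ref{step} with $C=1$, and put
$S_t=dK\sum_{s=t}^{n'-1}\bar\beta_s$. Then $S_n=n^{A\phi+o(1)}$. So
\eqref{c0} gives $S_t\le\exp(\lambda c_0^2)$ for large $n$. Define
\[
\Phi_j(t)=\frac{\exp(\lambda\Psi_j)}{(d+1)^j}
\Big[S_t+\sum_{i=1}^d\exp\big(\lambda(|x_{t,i}|-\g R_j)_+^2\big)\Big].
\]
We establish two properties of these processes.

First, suppose $\max_{s\le t}\nm{x_s}\le R_j$. Let $I=[-\g R_j,\g R_j]$, and
write $x_{t,i}=\bar x+z$, where $\bar x$ is the nearest point of $I$. Since
$(1-\al_{t,i})\bar x+\al_{t,i}y_{t,i}\in I$, it follows from \eqref{xrec}
that
\[
(|x_{t+1,i}|-\g R_j)_+\le|(1-\al_{t,i})z+v_{t+1,i}|.
\]
By Lemma \ref{step}, each of the $d$ exponentials grows by at most
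$K\bar\beta_t$ in conditional expectation. (If $v_{t+1,i}=0$, it does not
grow at all.) Therefore
\begin{equation}\label{p1}
E_t\Phi_j(t+1)\le\Phi_j(t)\qquad
\mbox{if }\max_{s\le t}\nm{x_s}\le R_j.
\end{equation}

Second, suppose $u:=\nm{x_t}>R_j$ and $j<m$. Then $u-\g R_{j+1}\ge c_0$. So
each of the $d+1$ terms in the bracket of $\Phi_{j+1}(t)$ is at most
$\exp(\lambda(u-\g R_{j+1})^2)$. The difference
$(u-\g R_j)^2-(u-\g R_{j+1})^2$ increases with $u$, and equals
$\Psi_{j+1}-\Psi_j$ at $u=R_j$. Hence
\begin{equation}\label{p2}
\Phi_{j+1}(t)\le
\frac{\exp(\lambda\Psi_j+\lambda(u-\g R_j)^2)}{(d+1)^j}\le\Phi_j(t)
\qquad\mbox{if }\nm{x_t}>R_j.
\end{equation}

Let $\tau$ be the first time that $\nm{x_t}>R$. Let $j(t)$ be the least
$j\le m$ with $\max_{s\le t}\nm{x_s}\le R_j$, and put $j(t)=m$ if there is
none. Apply \eqref{p1}, and then apply \eqref{p2} once for each level
crossed. This shows that $\Phi_{j(t)}(t)$, stopped at $\min(\tau,n')$, is a
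nonnegative supermartingale. Its initial value is $d+S_n=n^{A\phi+o(1)}$. On
$\{\tau\le n'\}$ its final value is at least $(d+1)^{-m}\exp(\lambda V)$,
where
\[
V=\Psi_m+(1-\g)^2R^2=(1-\g)(R^2-\g R_0^2)-\g h(R-R_0).
\]
The last equality follows by summing
$\Psi_{j+1}-\Psi_j=2\g(1-\g)hR_j-\g^2h^2$. Consequently
\[
P(Q_k>R)\le n^{\phi[A-(1-2\e)V]+o(1)}.
\]
Now let $\e\to0$ and $m\to\infty$, and then $R_0\downarrow\sqrt A\,H$. The
bracket tends to $A+\g AH-R^2/H=(AH^2-R^2)/H$.
\end{proof}

For a deterministic schedule, the step sizes can be taken outside the
expectation. This leads to a better estimate.

\begin{lemma}\label{obliv}
If the step sizes are deterministic, then for each $R>0$ we have
$P(Q_k>R)\le n_k^{\phi(A-R^2/H)+o(1)}$.
\end{lemma}

\begin{proof}
Let $f(x)=\exp(\lambda x^2/H)$, let $\tau$ be as above, and abbreviate
$\al=\al_{t,i}$. We can write $(1-\al)x_{t,i}+\al y_{t,i}=(1-\al/H)z$. Here
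$z$ is a convex combination of $x_{t,i}$ and $y_{t,i}/\g$, with weight at
most $\al$ on the latter. By convexity and \eqref{xrec},
\[
f(z)\le f(x_{t,i})+\al\Sigma_t,\qquad
\Sigma_t:=\sum_{t-\Delta<s\le t}\sum_{j=1}^df(x_{s,j}).
\]
Apply Lemma \ref{step} with $\lambda/H$ and $\al/H$ in place of $\lambda$ and
$\al$, and with $C=2d\Delta H$. Its hypotheses hold by \eqref{vb}. On
$\{t<\tau\}$ we get
\begin{equation}\label{ob}
E_tf(x_{t+1,i})\le(1-2d\Delta\al)f(x_{t,i})+\al\Sigma_t+K\al.
\end{equation}
Since $\al$ is deterministic and $x_s=0$ for $s\le n$, induction on $t$ gives
$E[f(x_{t,i})I_{\{t\le\tau\}}]\le K$ for all $i$ and all $t\le n'$. Hence
$E[\Sigma_tI_{\{t<\tau\}}]\le d\Delta K$. Summing \eqref{ob} over $i$ and up
to the time $\min(\tau,n')$ yields
\[
f(R)P(\tau\le n')\le d+dK(d\Delta+1)\sum_{t=n}^{n'-1}\bar\beta_t
=n^{A\phi+o(1)}.
\]
It remains to let $\e\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
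If $R>C_A$, then $(R^2-AH^2)/H>1-A$. By Lemma \ref{ladder}, \eqref{sum} and
the Borel--Cantelli lemma, $Q_k\le R$ for all large $k$. If $R>\sqrt A\,H$,
then $P(Q_k>R)\to0$, so that $\liminf_kQ_k\le R$ almost surely. Items 1 and 2
now follow from Lemma \ref{reduce}. Item 3 follows in the same way from Lemma
\ref{obliv}, because $R^2/H-A>1-A$ when $R>\sqrt H$.
\end{proof}

\section{An Update Process That Attains the Bounds}\label{sec:lower}

In this section $d\ge2$, $\La_t\equiv1$, and exactly one coordinate is
updated at each step. Its noise is $M_tZ_{t+1}$, where the $Z_t$ are
independent standard Gaussian variables that generate the filtration. Its
step size is either $\beta_t$ (global clock) or $\beta_{d\nu_{t,i}}$ (local
clock). Initial steps larger than one are replaced by one. We take
$\eta_t=g(\theta_t)$, where $g$ is a $\g$-contraction with fixed point
$\pi^*$ that satisfies
\begin{enumerate}
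\item[(P)] $g_i(\theta)-\pi_i^*\ge\g\min_{j\ne i}(\theta_j-\pi_j^*)$ for all
$\theta$ and $i$.
\end{enumerate}
Consider a discounted Markov decision process in which no state can lead to
itself in one step. Its Bellman operators, for optimal values and for policy
evaluation, satisfy (P). Indeed, $g_i$ is monotone, does not depend on
$\theta_i$, and increases by $\g c$ when $c$ is added to every coordinate.
Condition (P) also holds for
\begin{equation}\label{gmax}
g_i(\theta)=\g\max_j\theta_j,\qquad i\in[d].
\end{equation}
In this case \eqref{basa} is $Q$-learning with one state, $d$ actions, and
centered Gaussian rewards.

\begin{theorem}\label{lower}
For each $A\in[0,1]$ and either clock, there is an update process, which does
not depend on $g$, such that almost surely:
\begin{enumerate}
\item (S) and (G$_A$) hold. Moreover $|\nu_{t,i}-t/d|$ is $o(t)$ and at most
$t^{a+o(1)}$, so that (U2) holds.
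\item For each contraction $g$ satisfying (P),
$\liminf_t\nm{\theta_t-\pi^*}/\rho_t=\sqrt A\,H$. In particular, if $A=1$,
then $\nm{\theta_t-\pi^*}/\rho_t\to H$.
\item For the map \eqref{gmax}, $\limsup_t\nm{\theta_t}/\rho_t=C_A$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the construction. Choose a large integer $T_1$, and define
\begin{gather*}
B_k=\big\lceil\min\{T_k^a(\ln T_k)^3,\ T_k/\ln T_k\}\big\rceil,\qquad
T_{k+1}=T_k+2B_k,\\
\ell_k=\lceil T_k^{1-\phi}\ln T_k\rceil,\qquad
P_k=\lfloor B_k/\ell_k\rfloor.
\end{gather*}
Then $P_k=T_k^{A\phi+o(1)}$ and $P_k\ge4\ln T_k$. Define $z_k\ge0$ by
$P(Z_1\ge z_k)=2\ln T_k/P_k$. The Gaussian tail estimate gives
\begin{equation}\label{zk}
z_k^2=(2A\phi+o(1))\ln T_k.
\end{equation}

A \textbf{trial} of coordinate $i$, starting at time $s$, consists of
$\ell_k$ consecutive updates of that coordinate. Its accumulated noise is
\[
G=\sum_{t=s}^{s+\ell_k-1}\Big[\prod_{r=t+1}^{s+\ell_k-1}(1-\al_{r,i})\Big]
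\al_{t,i}M_tZ_{t+1}.
\]
For either clock the coefficients are known at time $s$. So $G$ is centered
Gaussian given $\F_s$. The \textbf{score} of the trial is $G$ divided by its
conditional standard deviation.

Initially each coordinate is updated $T_1$ times. In round $k=1,2,\ldots$,
the coordinates $1,\ldots,d$ take one turn each. A turn has two parts.
\begin{enumerate}
\item[(i)] The coordinate is updated until its counter equals $T_k+B_k$.
\item[(ii)] It then performs trials, until either a score is at least $z_k$
or $P_k$ trials have been made.
\end{enumerate}

Now we prove Item 1. During round $k\ge2$ every counter lies in
$[T_{k-1},T_{k+1}]$. Hence $t\sim dT_k$ and $|\nu_{t,i}-t/d|=O(B_k)$, and
every nonzero step size is $(1+o(1))\beta_t$, with a deterministic bound on
the error term. Each turn has at least $B_k$ updates, and
$B_k\beta_t\to\infty$. Thus $w_t=O(B_k)$, and Item 1 follows. In particular
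Theorem \ref{upper} applies, and $\nm{\theta_t}=O(\rho_t)$. Only the lower
bounds in Items 2 and 3 remain to be proved.

For Item 2, note that all $P_k$ trials of a turn fail with probability at
most $T_k^{-2}$. So all but finitely many turns end with a score of at least
$z_k$. Since $\ell_k\beta_s\to\infty$, the product of the factors
$1-\al_{t,i}$ over a trial tends to zero. The telescoping identity
\begin{equation}\label{tel}
\sum_t(2c_t-c_t^2)\prod_{r>t}(1-c_r)^2=1-\prod_t(1-c_t)^2,
\end{equation}
with $c_t=\al_{t,i}$, shows that $G$ has conditional variance
$(1+o(1))\beta_sM_s^2/2$. By \eqref{zk}, a successful trial therefore has
$G\ge(\sqrt A-o(1))\rho_s$.

Number all the turns consecutively. Let $Y_j$ be the value of the active
coordinate at the end of turn $j$, divided by the current $\rho_t$. During
this turn the other coordinates keep the values that they had at the ends of
the preceding $d-1$ turns. Solve \eqref{basa} over the last trial of the
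turn, and use (P) and $\nm{\theta_t}=O(\rho_t)$. The result is
\[
Y_j\ge\g\min\{Y_{j-1},\ldots,Y_{j-d+1}\}+\sqrt A-o(1).
\]
The sequence $\{Y_j\}$ is bounded. Taking lower limits gives
$\liminf_jY_j\ge y:=\sqrt A\,H$. Consequently
\begin{equation}\label{frozen}
\theta_{t,j}\ge(y-o(1))\rho_t\quad
\mbox{for each coordinate $j$ that is inactive at time $t$.}
\end{equation}
Since $d\ge2$, such a coordinate always exists. This proves Item 2.

For Item 3, fix $q\in(0,1)$. Divide the last $B_k$ steps of part (i) of each
turn into $\lfloor P_k/2\rfloor$ stretches of length $2\ell_k$, ignoring the
remainder. Consider a stretch that starts at time $s$, with active coordinate
$i$. During its first $\ell_k$ steps we use the bound
$\eta_{t,i}\ge(\g y-o(1))\rho_s$, which follows from \eqref{gmax} and
\eqref{frozen}. With $G$ as before, this gives
\[
\theta_{s+\ell_k,i}\ge(\g y-o(1))\rho_s+G.
\]
Let $m=\lfloor H\ln(1/q)/\beta_s\rfloor$, which is at most $\ell_k$ for large
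$k$. During the next $m$ steps we use $\eta_{t,i}\ge\g\theta_{t,i}$ instead,
so that
\[
\theta_{t+1,i}\ge(1-\al_{t,i}/H)\theta_{t,i}+\al_{t,i}M_tZ_{t+1}.
\]
The product of these $m$ factors $1-\al_{t,i}/H$ tends to $q$. Hence
\[
\theta_{s+\ell_k+m,i}\ge(q\g y-o(1))\rho_s+G',
\]
where $G'$ is a linear combination of the $Z$'s of the stretch, with
$\F_s$-measurable coefficients. By \eqref{tel} with $c_t=\al_{t,i}/H$, its
conditional variance is
\[
(1+o(1))\frac{\beta_sM_s^2}2\big[q^2+H(1-q^2)\big]
=(1+o(1))\frac{\beta_sM_s^2}2H(1-\g q^2).
\]

Let $\Gamma_j$ be the standardized value of $G'$ in the $j$-th stretch. It is
standard Gaussian given the past, and is known at the end of the stretch. So
the $\Gamma_j$ are independent, and $\limsup_j\Gamma_j/\sqrt{2\ln j}=1$. The
number of stretches before time $s$ is $s^{\phi+o(1)}$. It follows that
\[
\limsup_t\frac{\nm{\theta_t}}{\rho_t}\ge q\g y+\sqrt{H(1-\g q^2)}.
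\]
This holds almost surely for all rational $q\in(0,1)$, and so by continuity
for all $q\in[0,1]$. Observe that $C_A^2=H+\g y^2$ and $y\le C_A$. With
$q=y/C_A$, the right side equals $(\g y^2+H)/C_A=C_A$.
\end{proof}

Item 2 has two consequences, which apply even to linear maps. If $A>0$, then
$\nm{\theta_t-\pi^*}/(M_t\sqrt{\beta_t})\to\infty$, so no central limit
theorem holds at the usual scale. Next, take $A=1$, $d\ge3$ and $M_t\equiv1$.
By \eqref{frozen} and Theorem \ref{upper}, the coordinates of
$\theta_t-\pi^*$ have sum at least $(d-2-o(1))H\rho_t$. Hence the running
average of the iterations also has an error of order $\rho_t$. Thus, under
(U2) alone, averaging does not restore the rate $t^{-1/2}$ of \cite{PJ}.

\section{Consequences for Boundedness and Rates}\label{sec:cons}

\subsection{Boundedness of Iterations}

Under \eqref{runmax}, each new record of $\nm{\theta_t}$ raises the noise
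level permanently. The constant $C_A$ decides whether the records can grow
without bound.

\begin{theorem}\label{stab}
Let $\La_t$ be given by \eqref{runmax}.
\begin{enumerate}
\item Suppose (F), (S), (G$_A$) and (N1)--(N3) hold, and
\[
\limsup_t\ \phi\beta_tM_t^2\ln t<\frac1{(1-A)H+AH^2}.
\]
Then $\{\theta_t\}$ is bounded almost surely. If the left side is zero, then
$\theta_t\to\pi^*$ almost surely.
\item Suppose $d\ge2$ and
\[
\liminf_t\ \phi\beta_tM_t^2\ln t\ge\frac1{(1-A)H+AH^2}.
\]
Take the map \eqref{gmax}, the update process of Theorem \ref{lower}, and the
noise $M_t\La_tZ_{t+1}$. Then $\sup_t\nm{\theta_t}=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
In Item 1 we have $\limsup_tC_A\rho_t<1$. By Theorem \ref{upper}, there is a
$c<1$ such that
$\nm{\theta_t-\pi^*}\le c(1+\max_{s\le t}\nm{\theta_s})$ for all large $t$.
If the iterations were unbounded, this would fail at large record times. So
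$\La_t$ is bounded, and $\nm{\theta_t-\pi^*}=O(\rho_t)$.

For Item 2, recall that the update process depends only on the $Z_t$. Let
$\theta^\circ$ be the run with the same step sizes and the noise
$M_tZ_{t+1}$. Fix $n$, and consider $\theta_t-\La_n\theta_t^\circ$ for
$t\ge n$. The map \eqref{gmax} is a positively homogeneous contraction.
Hence this difference satisfies \eqref{basa} and (F) with $\pi^*=0$. Its
noise is $M_t(\La_t-\La_n)Z_{t+1}$, which satisfies (N1)--(N3) with the scale
$\La_t-\La_n+1/n$.

Apply Theorem \ref{upper} to the difference, starting from time $n$, and
apply Theorem \ref{lower} to $\theta^\circ$. On the event that
$\La_\infty:=\lim_t\La_t$ is finite, we obtain
\[
\limsup_t\nm{\theta_t}/\rho_t\ge C_A\La_n-C_A(\La_\infty-\La_n+1/n).
\]
Let $n\to\infty$, and use $\liminf_tC_A\rho_t\ge1$. This gives
$\limsup_t\nm{\theta_t}\ge\La_\infty$, which contradicts \eqref{runmax}. So
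the event has probability zero.
\end{proof}

For $M_t=t^\delta$, the summability conditions of \cite{KV} require
$\delta<1/2-\phi$. With (N3), Theorem \ref{stab} gives convergence for all
$\delta<(1-\phi)/2$, and an unbounded example at $\delta=(1-\phi)/2$. The
critical value of $\phi\beta_tM_t^2\ln t$ is $1-\g$ under (G$_0$), and it
drops to $(1-\g)^2$ under (U2).

\subsection{Rates When Only Two Moments Exist}

Assumption (N3) is not made in \cite{KV}. Without it the exponent changes.

\begin{theorem}\label{two}
\begin{enumerate}
\item Suppose (F), (S), (G$_1$) and (N2) hold, and $E_t\xi_{t+1}=0$. Then
$\nm{\theta_t-\pi^*}=O(\beta_tM_t\La_tt^{1/2+\e})$ almost surely, for every
$\e>0$.
\item Let $d\ge2$, and let $g$ be any contraction. For either clock, there
are i.i.d.\ symmetric variables $Z_t$ of variance one, and an update process
satisfying (U2), such that with the noise $M_tZ_{t+1}$,
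\[
\nm{\theta_t-\pi^*}=\beta_tM_t\,t^{1/2+o(1)}\quad\mbox{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For Item 1, use the restarting construction with $a=1$ and
$\zeta_{t+1,i}=\xi_{t+1,i}I_{\{\al_{t,i}\le\bar\beta_t\}}$. Then
$\zeta_t=\xi_t$ for all large $t$. Let $D_t$ solve \eqref{basa} with inputs
$(0,\zeta)$ and $D_n=0$. Each coordinate of $\theta'_t-D_t$ is a convex
combination of zero and earlier values of that coordinate of $\eta'$. Hence
$\nm{\theta'_t}\le\g\max_{s\le t}\nm{\theta'_s}+\nm{D_t}$, and so
\[
\nm{\theta'_t}/\La_t\le H\max_{n\le s\le t}\nm{D_s}/\La_s.
\]
By (N2), $(D_{t,i}/\La_t)^2+\sum_{s=t}^{n'-1}\bar\beta_s^2M_s^2$ is a
nonnegative supermartingale. Its initial value is $O(n\beta_n^2M_n^2)$.
Therefore
\[
P\Big(\max_{n\le t\le n'}\nm{\theta'_t}/\La_t>\beta_nM_nn^{1/2+\e}\Big)
=O(n^{-2\e}).
\]
By \eqref{sum}, these probabilities are summable along $n=n_k$. Now apply
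Lemma \ref{reduce} with $\beta_tM_tt^{1/2+\e}$ in place of $\rho_t$.

For Item 2, choose the law so that $P(Z_1\ge x)\sim c(x\ln x)^{-2}$. This
tail is compatible with variance one. Use the rounds of Section
\ref{sec:lower} with $A=1$, but change part (ii) of a turn as follows. The
coordinate is updated at most $B_k$ more times, and the turn ends as soon as
\[
|\theta_{t+1,i}|\ge\al_{t,i}M_tx_k,\qquad x_k:=\sqrt{T_k}/(\ln T_k)^3.
\]
The counters behave as before, so (U2) holds. By symmetry, each of these
steps ends the turn with conditional probability at least $P(Z_1\ge x_k)$,
which is of order $(\ln T_k)^4/T_k$. Since $B_k\sim T_k/\ln T_k$, the
probability that all $B_k$ steps fail is summable in $k$. Thus, at all large
times, each inactive coordinate has magnitude at least
$\beta_tM_tt^{1/2-o(1)}$. Item 1 gives the matching upper bound.
\end{proof}

For $M_t=t^\delta$, the squared error in Item 2 is
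$t^{-(1-2\phi-2\delta)+o(1)}$. The same exponent appears in
\cite[Theorem 2.8]{KV} as an upper bound for synchronous SA. For BASA it
cannot be improved, even along a subsequence of times. Theorems 4.11 and 4.12
of \cite{KV} state the rate $o(t^{-\lambda})$ for every $\lambda<1$ when the
noise is unbiased. Theorems \ref{lower} and \ref{two} show that this does not
hold as printed. It is correct for the squared error when $M_t$ is bounded
and $\phi<(1-\lambda)/2$.

\section{Conclusions and Problems for Future Research}

We have found the worst almost sure behavior of BASA with polynomial step
sizes. As the permitted waiting times grow, the square of the best constant
moves linearly from $H$ to $H^2$. The increase can be realized only by a
schedule that depends on the data. The same constant is the threshold for
boundedness when the noise scales with the running maximum.

Two problems remain open. First, with a local clock and unequal frequencies,
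Theorem \ref{upper} assigns the largest step size to every coordinate. We do
not claim that the resulting constant is sharp for each frequency vector.
Second, for $0<A<1$ we have shown that $C_A$ is attained by the map
\eqref{gmax}. It would be of interest to compute the largest upper limit for
an arbitrary given contraction.

\begin{thebibliography}{99}

\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de
Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 1979.

\bibitem{Borkar} V.~S. Borkar. Asynchronous stochastic approximations.
\emph{SIAM J. Control Optim.}, 36, 1998.

\bibitem{EM} E.~Even-Dar and Y.~Mansour. Learning rates for Q-learning.
\emph{J. Mach. Learn. Res.}, 5, 2003.

\bibitem{KV} R.~L. Karandikar and M.~Vidyasagar. Recent advances in
stochastic approximation with applications to optimization and fixed point
problems. arXiv:2109.03445.

\bibitem{LLZ} J.~Li, Y.~Luo and X.~Zhang. Shrinking-tube concentration for
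adaptive Markovian stochastic approximation. arXiv:2609.29833.

\bibitem{LXZ} X.~Liu, Z.~Xie and S.~Zhang. Almost sure convergence rates of
stochastic approximation and reinforcement learning via a Poisson-Moreau
drift. arXiv:2605.07104.

\bibitem{Ngu} H.~H. Nguyen, Q.~D.~T. Nguyen, D.~A. Nguyen and S.~T. Maguluri.
Almost sure convergence of stochastic approximation: an interplay of noise
and step size. arXiv:2602.10580.

\bibitem{Pel} M.~Pelletier. On the almost sure asymptotic behaviour of
stochastic algorithms. \emph{Stochastic Process. Appl.}, 78, 1998.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem{QW} G.~Qu and A.~Wierman. Finite-time analysis of asynchronous
stochastic approximation and Q-learning. \emph{Conference on Learning
Theory}, 2020.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method.
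\emph{Ann. Math. Statist.}, 22, 1951.

\bibitem{SRR} J.~Shin, A.~Ramdas and A.~Rinaldo. Are sample means in
multi-armed bandits positively or negatively biased? \emph{Advances in Neural
Information Processing Systems}, 2019.

\bibitem{Sze} Cs.~Szepesv\'ari. The asymptotic convergence-rate of
Q-learning. \emph{Advances in Neural Information Processing Systems}, 1997.

\bibitem{TS} S.~Thrun and A.~Schwartz. Issues in using function approximation
for reinforcement learning. \emph{Connectionist Models Summer School}, 1993.

\bibitem{Tsi} J.~N. Tsitsiklis. Asynchronous stochastic approximation and
Q-learning. \emph{Machine Learning}, 16, 1994.

\bibitem{Wai} M.~J. Wainwright. Stochastic approximation with
cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning.
arXiv:1905.06265.

\end{thebibliography}
\end{document}
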